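\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle_G}

\begin{document}

\begin{center}
{\LARGE\textbf{The Intrinsic Dimension of Extreme Dependence:\\[0.3em]
Exchangeability Compresses, Stationarity Does Not}}\\[1.2em]
{\small Claude. Autonomous unpublished manuscript}
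\end{center}

\begin{abstract}
\noindent
Symmetry is a natural way to shrink high-dimensional models of extremes. We determine how much it saves, for exchangeability and for stationarity, when joint tail probabilities must be reproduced to a fixed relative accuracy. If $D$ variables fall into exchangeable blocks of sizes $D_1,\dots,D_b$, the intrinsic dimension is $\kappa=\sum_j\log_2(2D_j)$. Up to powers of $\log\kappa$, a generator needs $\kappa$ orbit states, $\kappa$ qubits and $\kappa^2$ trainable angles, and these suffice. The lower bounds hold for every circuit and every decoding rule. If the variables are stationary on a cycle or a torus, the same costs are $D^{1+o(1)}$, $D^{1+o(1)}$ and $D^{2+o(1)}$, and estimation takes $D^{1+o(1)}$ independent replicates. These are the exponents of dependence with no symmetry at all. The cause is additive: we construct $D^{1-o(1)}$ pairs of subsets of $\Z_D$ such that $A_i+S_i$ is the whole group, while $A_i+\bigcup_{j\ne i}S_j$ has vanishing density.
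\end{abstract}

\section{Introduction}

A simulator of multivariate extremes is used to assess the risk that some part of a large system fails: that a river overtops one of its dikes, or that one of many lenders exhausts its capital. Each component has its own threshold, and the simulator should give the right probability for every choice of thresholds. In high dimension the dependence behind these probabilities is expensive to describe, so modellers impose symmetry. Members of a population are taken to be exchangeable, and observations in time or space are taken to be stationary.

\citet{zhang2026} propose symmetry as a general route to scalable quantum simulation of extremes. They discretize the angular distribution, merge grid points that lie in one orbit of the symmetry group, and train a Born machine on the orbits. They ask whether the complexity of structured extreme dependence is set by its symmetry rather than by the number of variables. Their reduction is exact on a given grid. However, the resolution needed for a given accuracy grows with the dimension, and a count of grid orbits does not show what a different representation could achieve. The underlying question therefore remains: \emph{at a fixed accuracy in joint tail probabilities, how much does symmetry save?}

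We answer this question for every block-exchangeable symmetry and for stationarity on cycles and tori (Table~\ref{tab:main}). An exchangeable block of $m$ variables costs as much as about $\log m$ unrelated variables. In particular, one circuit with about $\log D$ qubits and $(\log D)^2$ angles simulates every exchangeable extreme dependence in dimension $D$, and both figures are optimal. Stationarity behaves differently. Cyclic shifts divide the number of grid states by about $D$, yet they reduce none of the costs in the table by more than a factor $D^{o(1)}$. The same is true of the number of observations needed for estimation.

\begin{table}[ht]
\centering
\caption{Optimal costs at a fixed small relative error. Here $\kappa=\sum_j\log_2(2D_j)$, and $\widetilde\Theta$ hides powers of the logarithm of its argument. Every entry is both an upper and a lower bound.}
\label{tab:main}
\small
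\begin{tabular}{lcccc}
\toprule
Symmetry & Orbit states & Qubits & Angles & Bits\\
\midrule
None & $\widetilde\Theta(D)$ & $\widetilde\Theta(D)$ & $\widetilde\Theta(D^2)$ & $\widetilde\Theta(D^2)$\\
Stationary & $D^{1+o(1)}$ & $D^{1+o(1)}$ & $D^{2+o(1)}$ & $D^{2+o(1)}$\\
Block exchangeable & $\widetilde\Theta(\kappa)$ & $\widetilde\Theta(\kappa)$ & $\widetilde\Theta(\kappa^2)$ & $\widetilde\Theta(\kappa^2)$\\
Fully exchangeable & $\widetilde\Theta(\log D)$ & $\widetilde\Theta(\log D)$ & $\widetilde\Theta(\log^2D)$ & $\widetilde\Theta(\log^2D)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related literature}

The closest earlier work comes from extreme-value theory, sparsification and quantum generative modelling. We group it under three questions.

\subsubsection{How many components does an extreme-value model need?}

Models with a discrete angular measure are dense among max-stable laws \citep{fougeres2013}. Mixtures of finitely many moving shapes play a similar role for stationary sequences \citep{smith1996}. \citet{molchanov2008} describes max-stable laws by convex bodies, and \citet{mai2020} identify the extreme points of the exchangeable class. These results do not give the number of components as a function of the dimension.

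Without symmetry, that number is essentially known from other work. \citet{jlls2023} reduce any sum of seminorms on $\R^D$ to $\widetilde O(D)$ terms. Coverage functions, which are tail dependence functions evaluated on indicator vectors, require $\Omega(D^2)$ bits \citep{liberty2016,chierichetti2026}. The exponents for orbit states and bits in the first row of Table~\ref{tab:main} should be credited to these papers. Their constructions do not respect a prescribed group.

\subsubsection{How much does a symmetry group save?}

In several problems the gain is about the order of the group. This is so for sample sizes in the estimation of Wasserstein and related distances \citep{chen2023,tahmasebi2023}. It is also so for graphs. A general graph on $D$ vertices needs order $D$ edges in a sparsifier, whereas an abelian Cayley graph needs only $O(\log D)$ orbits of edges \citep{basu2026}. By analogy, one would expect a stationary model of extremes to need polylogarithmically many shapes. We show that it can need $D^{1-o(1)}$.

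\subsubsection{How large must a quantum generator be?}

A Born machine samples from the measurement distribution of a parameterized circuit \citep{liu2018}. \citet{zhang2026} show that covering all distributions on a grid in total variation takes about as many parameters as there are states, or orbits. That number is exponential in the size of the register. We show that when accuracy is measured by joint tail probabilities, the optimal number of parameters is quadratic in the optimal number of qubits, up to the lower-order factors in Table~\ref{tab:main}.

\subsubsection{A common answer through shapes and tests}

Our upper bound groups the ranks within a block geometrically, a standard device for symmetric norms \citep[see][]{chakrabarty2019}, and then applies the theorem of \citet{jlls2023}. Our lower bounds adapt the matrix packing of \citet{chierichetti2026}. They pass to circuits through the sign-pattern bound of \citet{warren1968}, which was applied to quantum circuits by \citet{caro2020}.

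The main difficulty is to keep many shapes distinguishable after averaging over the group. For translations we do this with a new family of sumsets. Its use of lattice points on spheres descends from \citet{behrend1946} and from the induced-matching graphs of \citet{fischer2002} and \citet{alon2012}. The property it achieves is a translation-invariant relative of the matching contractors of \citet{assadi2025}.

\subsection{Structure of the Paper}

Section~\ref{sec:setup} defines accuracy and cost. Section~\ref{sec:tools} states the upper bound, the general lower bound and the sumset theorem. Section~\ref{sec:results} gives the answers for exchangeability and stationarity, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

\section{A Measure of Complexity for Symmetric Extreme Dependence}\label{sec:setup}

Throughout, $D\ge2$, $[D]=\{1,\dots,D\}$, and $G$ is a subgroup of the symmetric group $\Sym_D$. Products, quotients and inequalities of vectors are coordinatewise. Logarithms are natural unless a base is shown.

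\subsection{Accuracy in Joint Tail Probabilities}

An \emph{angular law} is a probability measure $H$ on the simplex $\Delta^{D-1}$. Put
\[
\ell_H(x)=D\int\max_{t\in[D]}x_t\omega_t\;H(d\omega),\qquad x\in\R_+^D .
\]
A \emph{tail function} is a positive multiple of some $\ell_H$. The multiple is its \emph{mass}, and equals $D^{-1}\sum_t\ell(e_t)$. Tail functions are monotone, subadditive and homogeneous. Our targets are the stable tail dependence functions with symmetry $G$,
\[
\cL_G=\{\ell_H:\ H\text{ is $G$-invariant and }\ell_H(e_t)=1\text{ for all }t\}.
\]
If $X$ is regularly varying with unit Fr\'echet margins and angular law $H$, then
\[
\lim_{u\to\infty}u\,\mathbb P(X_t>u/x_t\text{ for some }t)=\ell_H(x);
\]
see \citet{resnick2007}. We measure the worst relative error in these probabilities:
\[
\rho(\ell,\ell')=\inf\{a\ge0:\ e^{-a}\ell\le\ell'\le e^a\ell\text{ on }\R_+^D\}.
\]

This is equivalent to the Kolmogorov distance between the max-stable distribution functions $F_\ell(z)=\exp(-\ell(1/z))$, studied for example by \citet{hashorva2025}. Indeed, homogeneity gives
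\begin{equation}\label{eq:kolmogorov}
\sup_z|F_\ell(z)-F_{\ell'}(z)|=\chi(\rho(\ell,\ell')),\qquad
\chi(a)=\sup_{s>0}\bigl(e^{-s}-e^{-se^a}\bigr),
\end{equation}
where $\chi$ is strictly increasing and $\chi(a)\sim a/e$ as $a\to0$.

\subsection{Orbit States and Born Models}

For a \emph{shape} $y\in\R_+^D$ and a \emph{test} $x\in\R_+^D$, define
\[
\pair yx=\frac1{|G|}\sum_{g\in G}\max_t x_t\,y_{g(t)} .
\]
This pairing is symmetric in $x$ and $y$, and invariant under $G$ in each argument. An \emph{orbit state} is the uniform law on the $G$-orbit of a point $\omega\in\Delta^{D-1}$. Its tail function is $D\pair\omega\cdot$. For a translation group, a mixture of $K$ orbit states is a moving-maxima model with $K$ shapes.

\begin{definition}[Born model]
A \emph{Born model} with $n$ qubits and $p$ angles consists of a circuit
\[
U(\theta)=V_p\,e^{-i\theta_p\Pi_p/2}\cdots V_1\,e^{-i\theta_1\Pi_1/2}\,V_0
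\]
and a \emph{decoder}, which assigns a fixed angular law $H_z$ to each $z\in\{0,1\}^n$. The $V_j$ are arbitrary fixed unitaries and the $\Pi_j$ are fixed Hermitian involutions. The model outputs
\[
\ell_\theta=\sum_z|\langle z|U(\theta)|0\rangle|^2\,\ell_{H_z}.
\]
It is \emph{$\varepsilon$-universal for $G$} if every $\ell\in\cL_G$ has $\rho(\ell,\ell_\theta)\le\varepsilon$ for some $\theta$.
\end{definition}

The models of \citet{zhang2026} have this form in the limit of large radius, whether grid points are decoded as atoms or as cells.

\begin{definition}[Costs]
Fix $\varepsilon>0$.
\begin{enumerate}
\item $K_\varepsilon(G)$ is the least $K$ such that every $\ell\in\cL_G$ is within $\varepsilon$ of the tail function of a mixture of $K$ orbit states. The orbits may depend on $\ell$.
\item $n_\varepsilon(G)$ is the least number of qubits of an $\varepsilon$-universal Born model.
\item $p_\varepsilon(G)$ is the least number of angles of such a model, with any number of qubits.
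\item $h_\varepsilon(G)$ is the number of bits needed to describe a target. That is, $2^{h_\varepsilon(G)}$ is the least size of a set of tail functions containing one within $\varepsilon$ of each $\ell\in\cL_G$.
\end{enumerate}
\end{definition}

\section{Compression and Its Obstruction}\label{sec:tools}

\subsection{Compression within Exchangeable Blocks}

Suppose that $[D]$ is partitioned into blocks of sizes $D_1,\dots,D_b$, and that
\begin{equation}\label{eq:kappa}
G\supseteq\Sym_{D_1}\times\dots\times\Sym_{D_b},\qquad\kappa=\sum_{j=1}^b\log_2(2D_j).
\end{equation}
Then $\log_2D\le\kappa\le D$. Every group satisfies \eqref{eq:kappa} with singleton blocks and $\kappa=D$.

\begin{theorem}[Universal generator]\label{thm:upper}
Assume \eqref{eq:kappa}, and let $0<\varepsilon\le1/2$. Then
\[
K_\varepsilon(G)=\widetilde O(\kappa\varepsilon^{-3}),\qquad
h_\varepsilon(G)=\widetilde O(\kappa^2\varepsilon^{-4}).
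\]
There is an $\varepsilon$-universal Born model on $\widetilde O(\kappa\varepsilon^{-1})$ qubits whose circuit consists of $\widetilde O(\kappa^2\varepsilon^{-4})$ one-qubit rotations and CNOT gates, and whose decoder returns orbit states.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Every output of this model is exactly $G$-invariant.

\subsection{A Barrier for Every Architecture}

A small representation is impossible if a $G$-invariant mixture can store a large binary matrix in a way that tail probabilities can read. In the following definition, the shape $y_{j,B}$ stores the set $B$ as row $j$. The test $x_{I,i}$ reads column $i$ and masks the rows in $I$.

\begin{definition}[Selector]\label{def:selector}
Let $d\ge2$ be even. A \emph{selector of order $d$} for $G$ consists of vectors $u_j,u'_j,v_i,v'_i\in\R_+^D$ and numbers $c_{ij}\in[0,2]$, for $i,j\in[d]$, such that
\[
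y_{j,B}=u_j+\sum_{i\in B}v_i\qquad\text{and}\qquad x_{I,i}=\sum_{j\in I}u'_j+v'_i
\]
satisfy, for all $i,j\in[d]$ and $B,I\subseteq[d]$,
\begin{equation}\label{eq:selector}
\bigl|\pair{y_{j,B}}{x_{I,i}}-c_{ij}-\one\{j\in I\text{ or }i\in B\}\bigr|\le\frac1{100}.
\end{equation}
\end{definition}

\begin{theorem}[Selector barrier]\label{thm:barrier}
Assume \eqref{eq:kappa}, and suppose that $G$ has a selector of order $d$. For $0<\varepsilon\le1/100$,
\begin{align*}
h_\varepsilon(G)&\ge\frac{d^2}{16},&
p_\varepsilon(G)&\ge\frac{c\,d^2}{\log d},\\
K_\varepsilon(G)&\ge\frac{c\,d^2}{\kappa\log(2\kappa)},&
n_\varepsilon(G)+\log(2\kappa)&\ge\frac{c\,d^2}{\kappa\log^{3.5}(2\kappa)},
\end{align*}
where $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:barrier}. The two theorems match when $d$ is close to $\kappa$.

\subsection{Sumsets That Separate Shapes}

When an abelian group of order $D$ acts on itself by translation, the pairing measures sumsets:
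\begin{equation}\label{eq:sumset}
\pair{\one_A}{\one_{-S}}=|A+S|/D .
\end{equation}
The next theorem supplies almost as many distinguishable shapes as there are group elements.

\begin{theorem}[Separating sumsets]\label{thm:sumsets}
For every $\eta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $\Gamma$ be an abelian group of order $N\ge N_0$ that is a product of at most $c\log N$ cyclic groups. Then there are $d\ge N^{1-\eta}$ pairs of sets $A_i,S_i\subseteq\Gamma$, with the $S_i$ pairwise disjoint, such that
\[
A_i+S_i=\Gamma\qquad\text{and}\qquad\Bigl|A_i+\bigcup_{j\ne i}S_j\Bigr|\le N^{1-c}\qquad\text{for every }i\in[d].
\]
\end{theorem}

The proof is in Appendix~\ref{app:sumsets}. Since $d\le N$, the exponent is optimal. The starting point is that $2us-s^2$ is largest at $s=u$, so a small linear tilt of a shape singles out one point of a concave test. A tensor power and an error-correcting code turn this small preference into a polynomial gap.

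\begin{remark}[Contrast with Cayley graphs]
Write $S_J=\bigcup_{j\in J}S_j$. If $|J|\le d/2$, the function $S\mapsto\sum_i|A_i+S|$ is at least half as large at $S_{[d]\setminus J}$ as at $S_J$. For any nonzero reweighting of the terms in $J$ alone, this ratio is at most $N^{-c}$. So this translation-invariant coverage function cannot lose half of its orbits without polynomial distortion.
\end{remark}

\section{Results}\label{sec:results}

In this section $\varepsilon\in(0,1/100]$ is fixed, and implied constants may depend on it.

\subsection{How Far Does Exchangeability Reduce Complexity?}

\begin{theorem}[Intrinsic dimension under block exchangeability]\label{thm:exch}
Let $G=\Sym_{D_1}\times\dots\times\Sym_{D_b}$ and $\kappa=\sum_j\log_2(2D_j)$. As $\kappa\to\infty$, uniformly over the number and sizes of the blocks,
\[
K_\varepsilon(G),\ n_\varepsilon(G)=\widetilde\Theta(\kappa),\qquad
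p_\varepsilon(G),\ h_\varepsilon(G)=\widetilde\Theta(\kappa^2).
\]
One model attains the bounds on qubits and angles simultaneously.
\end{theorem}

The proof is in Appendix~\ref{app:exch}. A block of size $m$ offers about $\log m$ well-separated sizes for a cluster of extremes, and each size can act as a separate variable. The saving is exponential, but even full exchangeability does not make the cost independent of $D$.

\begin{remark}[Comparison with the lattice grid]
Consider an exchangeable law on the points of the augmented grid of \citet{zhang2026} at resolution $N$, with mass $\mu$ off the barycentre. Every grid point other than the barycentre has a coordinate of at least $1/N$. Hence $\ell(\one)\ge\mu D/N$ and $\ell(e_1+e_2)\le1+\mu$. For even $D$, the orbit state of $(2/D,\dots,2/D,0,\dots,0)$ has $\ell(\one)=2$ and $\ell(e_1+e_2)\ge3/2$. Approximating it within $1/100$ therefore forces $N\ge D/5$. The grid then has $e^{\Omega(\sqrt D)}$ orbits, by the growth of the partition function, and needs $\Omega(\sqrt D)$ qubits. Theorem~\ref{thm:exch} replaces these by $\widetilde O(\log^2D)$ angles on $\widetilde O(\log D)$ qubits.
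\end{remark}

\subsection{Does Stationarity Reduce Complexity?}

\begin{theorem}[No polynomial saving under stationarity]\label{thm:stat}
Let $G$ be an abelian group of order $D\to\infty$, acting on itself by translation. Suppose that $G$ is a product of $o(\log D)$ cyclic groups, as is $\Z_D$ or any discrete torus of fixed dimension. Then
\[
K_\varepsilon(G),\ n_\varepsilon(G)=D^{1+o(1)},\qquad
p_\varepsilon(G),\ h_\varepsilon(G)=D^{2+o(1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stat}. A stationary H\"usler--Reiss model has only $O(D)$ parameters, one for each lag. Theorem~\ref{thm:stat} shows that stationarity alone gives no comparable reduction. Periodicity is not the cause: the lower bounds on angles and bits also hold for windows of length $D$ in finitely dependent stationary sequences on $\Z$ (Remark~\ref{rem:line}).

\subsection{Does Stationarity Save Observations?}

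One observation of a stationary vector yields $D$ shifted copies with the same law. In the worst case these copies are of almost no help.

\begin{theorem}[Sample complexity under stationarity]\label{thm:samples}
Let $G$ be as in Theorem~\ref{thm:stat}. Let $\nu$ be the least number of independent draws from $F_\ell$ with which every $\ell\in\cL_G$ can be estimated within $\varepsilon$ with probability at least $2/3$. Then
\[
D^{1-o(1)}\le\nu\le O(D).
\]
The upper bound holds without any symmetry assumption.
\end{theorem}

This is also proved in Appendix~\ref{app:stat}.

\section{Discussion}\label{sec:discussion}

For block exchangeability, the principle proposed by \citet{zhang2026} holds in a much stronger form than their grid suggests, and $\kappa$ is the intrinsic dimension they asked about. For stationarity it fails, although the orbit representation is just as lossless. The factor by which a group compresses a grid therefore does not predict the factor by which it reduces the cost of simulation.

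The results also limit the role of quantum models. The circuit of Theorem~\ref{thm:upper} stores a list of shapes and draws one of them, which a classical table can also do. For the symmetries studied here, no Born model improves on the size of that table by more than the lower-order factors in Table~\ref{tab:main}. This says nothing about running time on special families of targets.

The theorems have several limits. They control the relative error in the probability that some component exceeds its threshold. They do not control total variation, or the relative error in the probability that all components exceed their thresholds. They are worst-case and asymptotic, and the constants, especially $N_0$ in Theorem~\ref{thm:sumsets}, are large. We have not optimized the dependence on $\varepsilon$ or analysed training. The intrinsic dimension of a general permutation group remains open. Natural next cases are translations of $\Z_2^k$, two-transitive groups, and the symmetries of exchangeable networks.

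\clearpage
\appendix
\section*{Appendix}

\section{The Universal Generator}\label{app:upper}

Assume \eqref{eq:kappa}. Fix an integer $k\ge10$ and put $\delta=1/k$. Implied constants are absolute. A tail function is \emph{invariant} if it is unchanged when its argument is permuted by $G$.

\subsection{Reduction of the Dimension}

\begin{lemma}[Rank rounding]\label{lem:rank}
There is a partition of $[D]$ into $r\le k\kappa$ cells with the following property. For each $x\in\R_+^D$ there is a vector $\bar x\ge0$, constant on cells, such that
\[
(1-\delta)\,\ell(x)\le\ell(\bar x)\le\ell(x)
\]
for every invariant tail function $\ell$.
\end{lemma}

\begin{proof}
Number the positions of a block $1,\dots,m$, and cut it into consecutive cells. A cell that starts at $a$ ends at $\min\{m,a+\lfloor a/k\rfloor\}$. Successive starting points grow by a factor larger than $1+1/k$, and $(1+1/k)^k\ge2$. The block thus has at most $1+k\log_2m$ cells, so $r\le k\kappa$.

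By invariance we may sort $x$ into nonincreasing order within each block. Let $\bar x$ equal, on each cell, the minimum of $x$ over that cell. Monotonicity gives $\ell(\bar x)\le\ell(x)$.

For a residue $\sigma$ modulo $k$, form $x^\sigma$ by setting to zero the positions congruent to $\sigma$ in every block. For each $\omega$, a fixed maximizer of $x_t\omega_t$ survives for $k-1$ of the $k$ residues. Averaging shows that $\ell(x^\sigma)\ge(1-\delta)\ell(x)$ for some $\sigma$.

Suppose that the $i$th surviving position of a block is $i'$. At least $\lfloor i'/k\rfloor$ earlier positions were removed, so $i'\ge i+\lfloor i/k\rfloor$. Hence $i'$ is at or beyond the end of the cell containing $i$, and $x_{i'}\le\bar x_i$. A rearrangement of $x^\sigma$ within blocks is therefore at most $\bar x$, and $\ell(x^\sigma)\le\ell(\bar x)$.
\end{proof}

Since the pairing is symmetric, the lemma also rounds shapes:
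\begin{equation}\label{eq:shape}
(1-\delta)\pair yx\le\pair{\bar y}x\le\pair yx .
\end{equation}

We use Theorem~1.1 of \citet{jlls2023}. For finitely many seminorms $N_z$ on $\R^r$, there are weights $w_z\ge0$, of which $O(\delta^{-2}r\log(r/\delta)\log^{2.5}r)$ are nonzero, such that $|\sum_zw_zN_z-\sum_zN_z|\le\delta\sum_zN_z$ on $\R^r$.

\begin{lemma}[Few terms]\label{lem:sparse}
A finite sum $\sum_z\ell_z$ of invariant tail functions is within $O(\delta)$ of a sum $\sum_zw_z\ell_z$ with $w_z\ge0$ and at most
\[
s_\delta=O\bigl(\delta^{-3}\kappa\log^{3.5}(\kappa/\delta)\bigr)
\]
nonzero weights.
\end{lemma}

\begin{proof}
The maps $\xi\mapsto\ell_z(|\xi|)$ are seminorms on the $r$-dimensional space of real vectors that are constant on cells. Apply the cited theorem there. Lemma~\ref{lem:rank}, applied to both sums, transfers the estimate from $\bar x$ to $x$.
\end{proof}

We take $s_\delta$ to be a power of two.

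\begin{lemma}[Finite grid of shapes]\label{lem:grid}
For each $K\ge1$ there is a set $\cY\subset\R_+^D$ with
\[
\log|\cY|=O\bigl(\delta^{-1}\kappa\log(K\kappa/\delta)\bigr)
\]
and the following property. If $\ell=\sum_{i=1}^K\pair{y_i}\cdot$ is within distance $1$ of a member of $\cL_G$, then $\ell$ is within $O(\delta)$ of $\sum_{i=1}^K\pair{y'_i}\cdot$ for some $y'_i\in\cY$.
\end{lemma}

\begin{proof}
We have $e^{-1}\le\ell(e_t)\le e$, so $\ell(x)\ge\|x\|_\infty/e$. The number $\pair y{e_t}$ is the average of $y$ over the orbit of $t$, which is at least $y_t/D$. Hence every entry of every $y_i$ is at most $eD$.

Replace $y_i$ by $\bar y_i$, round each positive entry down to an integer power of $e^\delta$, and replace entries below $\delta/K$ by zero. By \eqref{eq:shape}, the first two steps cost $O(\delta)$. The last lowers the sum by at most $\delta\|x\|_\infty\le e\delta\,\ell(x)$. Each of the $r$ cell values now has $O(\delta^{-1}\log(DK/\delta))$ possibilities. Let $\cY$ consist of all such vectors, and use $\log D\le\kappa$.
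\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $\delta$ to be a sufficiently small multiple of $\varepsilon$, and let $\ell_H\in\cL_G$. Invariance gives $\ell_H=D\int\pair\omega\cdot\,H(d\omega)$. Moving $H$ to a finite $(\delta/D)$-net of the simplex, in the maximum norm, changes this integral at $x$ by at most $\delta\|x\|_\infty\le\delta\ell_H(x)$. Lemma~\ref{lem:sparse}, followed by Lemma~\ref{lem:grid} with $K=s_\delta$, now gives $y_1,\dots,y_K\in\cY$ such that
\[
\rho\Bigl(\ell_H,\sum_{i=1}^K\pair{y_i}\cdot\Bigr)=O(\delta).
\]
The mass of this sum is $1+O(\delta)$. After normalization it is a mixture of at most $K$ orbit states within $\varepsilon$ of $\ell_H$. Thus $K_\varepsilon\le K$ and $h_\varepsilon\le K\log_2|\cY|$.

The circuit has an index register of $\log_2K$ qubits and a label register of $n_0=\lceil\log_2|\cY|\rceil$ qubits. A uniformly controlled $R_y$ rotation with $j$ controls applies an arbitrary angle for each value of the controls. It is realized by a fixed sequence of $2^j$ one-qubit rotations with free angles and at most $2^j$ CNOT gates \citep{mottonen2004}.

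A cascade of these gates, with $j=0,\dots,\log_2K-1$, prepares any distribution on the index register through its successive conditional probabilities. One further gate for each label qubit, controlled by the index and rotating by $0$ or $\pi$, writes the label of $y_i$ beside index $i$. There are fewer than $K(n_0+1)$ rotations and at most as many CNOT gates. The decoder sends the label of a nonzero $y\in\cY$ to the orbit state of $y/\|y\|_1$, and sends other labels to any fixed orbit state. Only the angles depend on $H$. \qed

\section{The Selector Barrier}\label{app:barrier}

\subsection{A Large Separated Family}

Let $d$ be even. There is a family $\cC$ of $(d/2)$-subsets of $[d]$ with
\begin{equation}\label{eq:code}
|\cC|\ge e^{d/16},\qquad|C\setminus C'|\ge d/8\quad\text{for distinct }C,C'\in\cC .
\end{equation}
Indeed, fix $C$ and draw a $(d/2)$-subset $C'$ uniformly. The number $|C\setminus C'|=|C'\setminus C|$ has mean $d/4$. By Hoeffding's inequality for sampling without replacement, it is below $d/8$ with probability at most $e^{-d/16}$. A greedy choice gives \eqref{eq:code}.

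\begin{lemma}[Packing]\label{lem:packing}
If $G$ has a selector of order $d$, there are $\cP\subseteq\cL_G$ and $x^*\in\R_+^D$ such that:
\begin{enumerate}
\item $e^{d^2/16}\le|\cP|\le2^{d^2}$;
\item $\ell(x^*)\le4d$ for every $\ell\in\cP$;
\item for distinct $\ell,\ell'\in\cP$, some test $x\le x^*$ has $\ell(x)\ge0.49$ and $\ell'(x)>e^{1/25}\ell(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mathbf C=(C_1,\dots,C_d)\in\cC^d$, put $B_j=\{i:j\in C_i\}$ and
\[
f_{\mathbf C}=\frac1d\sum_{j=1}^d\pair{y_{j,B_j}}\cdot .
\]
With $\bar c_i=d^{-1}\sum_jc_{ij}\in[0,2]$, averaging \eqref{eq:selector} gives
\[
\Bigl|f_{\mathbf C}(x_{I,i})-\bar c_i-\frac{|I\cup C_i|}{d}\Bigr|\le0.01 .
\]
Suppose that $C_i\ne C'_i$, and take $x=x_{C_i,i}$. Then $f_{\mathbf C}(x)$ lies between $\bar c_i+0.49$ and $\bar c_i+0.51$, while $f_{\mathbf C'}(x)\ge\bar c_i+0.615$. The ratio is at least $2.615/2.51>e^{1/25}$. All these tests are bounded by $x^\circ=\sum_ix_{[d],i}$, and subadditivity gives $f_{\mathbf C}(x^\circ)\le4d$.

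It remains to standardize the margins. The map $y\mapsto\pair y{e_t}$ is linear, and each $v_i$ occurs in exactly $d/2$ of the shapes. Hence $\sigma_t=f_{\mathbf C}(e_t)$ does not depend on $\mathbf C$. It is constant on orbits of $G$, and all the shapes vanish where $\sigma_t=0$. Reading $x_t/0$ as zero, define
\[
\ell_{\mathbf C}(x)=f_{\mathbf C}(x/\sigma)+\sum_{t:\,\sigma_t=0}x_t .
\]
Then $\ell_{\mathbf C}\in\cL_G$ and $\ell_{\mathbf C}(\sigma x)=f_{\mathbf C}(x)$. Take $\cP=\{\ell_{\mathbf C}\}$ and $x^*=\sigma x^\circ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

It suffices to treat $\varepsilon=1/100$. Fix an absolute constant $\delta$ so small that, in each argument below, the $O(\delta)$ errors total at most $1/100$. No function is within $1/50$ of two members of $\cP$. A family that approximates all of $\cP$ within $1/50$ therefore has at least $e^{d^2/16}$ members. This proves the bound on $h_\varepsilon$.

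\medskip\noindent\textbf{Orbit states.}
Let $K=K_\varepsilon(G)$. Theorem~\ref{thm:upper} gives $\log K=O(\log2\kappa)$, so the grid of Lemma~\ref{lem:grid} has $\log|\cY|=O(\kappa\log2\kappa)$. Sums of $K$ grid shapes approximate all of $\cP$ within $1/50$. Hence $K\log|\cY|\ge d^2/16$.

\medskip\noindent\textbf{Qubits.}
Take a universal model on $n$ qubits, and average each $H_z$ over $G$. The model remains universal, because its targets are invariant. By Lemma~\ref{lem:sparse}, each target is within $\varepsilon+O(\delta)$ of a sum $\sum_zw_z\ell_{H_z}$ with at most $s_\delta$ nonzero weights. Comparing masses gives $\sum_zw_z\le e$.

Since $\ell_{H_z}(x)\le D\|x\|_\infty$, we may discard weights below $\delta/(s_\delta D)$ and round the others down to powers of $e^\delta$, at cost $O(\delta)$. Each weight then has $V=O(\log(s_\delta D))=O(\kappa)$ possible values. Hence $(2^nV)^{s_\delta}\ge e^{d^2/16}$, which gives the bound on $n_\varepsilon$.

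\medskip\noindent\textbf{Angles.}
Take a universal model with $p$ angles, and define the weighted amplitude vector
\[
\phi(\theta)=\Bigl(\sqrt{\ell_{H_z}(x^*)}\;\langle z|U(\theta)|0\rangle\Bigr)_z .
\]
Then $\|\phi(\theta)\|_2^2=\ell_\theta(x^*)$. Write $\phi=\phi(\theta)$ and $\phi'=\phi(\theta')$. For $x\le x^*$, monotonicity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:amplitudes}
|\ell_\theta(x)-\ell_{\theta'}(x)|\le\sum_z\bigl||\phi_z|^2-|\phi'_z|^2\bigr|
\le\|\phi-\phi'\|_2\,(\|\phi\|_2+\|\phi'\|_2).
\end{equation}
Choose an approximating parameter for each member of $\cP$. The resulting vectors have squared norm at most $5d$. For any two of them, Lemma~\ref{lem:packing} provides a test at which the left side of \eqref{eq:amplitudes} is at least $0.49(e^{0.03}-e^{0.01})$. Their distance is therefore $\Omega(d^{-1/2})$.

Regard these vectors as real, and append to each a coordinate equal to $\sqrt d$. Two extended vectors have length at most $\sqrt{6d}$ and span a parallelogram of area at least $\sqrt d\,\|\phi-\phi'\|_2=\Omega(1)$. Their angle is thus $\Omega(1/d)$, and a uniformly random hyperplane through the origin separates them with probability $\Omega(1/d)$. There are at most $4^{d^2}$ pairs. By a union bound, some collection of $\Lambda=\lceil Cd^3\rceil$ hyperplanes avoids all the vectors and separates every pair, where $C\ge1$ is absolute.

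Since $e^{-i\theta_j\Pi_j/2}=\cos(\theta_j/2)I-i\sin(\theta_j/2)\Pi_j$, the linear form of each hyperplane, evaluated at the extended vector, is a real polynomial of degree at most $p$ in the $2p$ cosines and sines. The theorem of \citet{warren1968} states that $\Lambda\ge a$ real polynomials of degree at most $q$ in $a$ variables realize at most $(4eq\Lambda/a)^a$ sign patterns in $\{-1,1\}^\Lambda$. So either $2p>\Lambda$, or
\[
e^{d^2/16}\le|\cP|\le(2e\Lambda)^{2p}.
\]
In both cases $p=\Omega(d^2/\log d)$. \qed

\section{Selectors for Exchangeable Blocks}\label{app:exch}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
By Theorems~\ref{thm:upper} and~\ref{thm:barrier}, it suffices to construct a selector of order $\Omega(\kappa)$. Put $R=10^6$ and $\tau=1/200$. We give each block a list of \emph{slots}, each with a shape and a test.

A block of size $m<R^2$ has one slot, whose shape and test are both the indicator of the block. A block of size $m\ge R^2$ has slots $k=1,\dots,\lfloor\log_Rm\rfloor-1$. In such a block choose pairwise disjoint sets $P_k$ of sizes $\lceil mR^{-k}\rceil$, and pairwise disjoint sets $Q_k$ of sizes $6R^k$. This is possible because the total sizes are at most $2m/(R-1)$ and $12m/R$. Slot $k$ has shape $\tau^{-k}\one_{P_k}$ and test $\tau^k\one_{Q_k}$. For uniform $g\in G$,
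\begin{equation}\label{eq:hits}
\mathbb P\bigl(g(Q_k)\cap P_k=\emptyset\bigr)\le(1-R^{-k})^{6R^k}\le e^{-6},\qquad
\mathbb P\bigl(g(Q_{k'})\cap P_k\ne\emptyset\bigr)\le12R^{k'-k}.
\end{equation}

A block of size $m$ has $\Omega(\log2m)$ slots, so there is an even $d=\Omega(\kappa)$ such that at least $2d$ slots exist. List the slots block by block, in increasing order of $k$. Let $v_i,v'_i$ be the shape and test of the $i$th slot in the list, and let $u_j,u'_j$ be those of the $(d+j)$th. The vectors $y=y_{j,B}$ and $x=x_{I,i}$ use a common slot exactly when $j\in I$ or $i\in B$. In that case $\pair yx\ge1-e^{-6}$ by \eqref{eq:hits}.

For the upper bound, consider a nonzero product $x_ty_{g(t)}$. It comes from a slot $k$ of $y$ and a slot $k'$ of $x$ in the same block. It equals $1$ if the slots coincide, and it is at most $\tau$ if $k<k'$.

If $k-k'=a\ge1$, then by \eqref{eq:hits} this pair of slots contributes at most $12(R\tau)^{-a}$ to the expected maximum. Because of the order of the list, such a pair must involve the single slot $u_j$ of $y$ or the single slot $v'_i$ of $x$. There are thus at most two such pairs for each $a$. Their total contribution is at most $24/(R\tau-1)<1/200$. Hence
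\[
\pair yx\le\one\{j\in I\text{ or }i\in B\}+\tau+\frac1{200},
\]
and \eqref{eq:selector} holds with $c_{ij}=0$.
\end{proof}

\section{Construction of Separating Sumsets}\label{app:sumsets}

\begin{proof}[Proof of Theorem~\ref{thm:sumsets}]
Fix an integer $q>28/\eta$, and then an integer $m\ge2$ so large that
\begin{equation}\label{eq:m}
\tfrac12m^{1-7/q}\ge(2qm)^{1-\eta/2}.
\end{equation}
Put
\[
M=qm,\qquad\lambda=\frac1{6M^2},\qquad\beta=\frac\lambda q\le\frac2{q^2},\qquad
c=\frac{\min\{\eta,\beta\}}{4\log(2M)} .
\]
These constants depend only on $\eta$.

Write $\Gamma=\prod_k\Z_{L_k}$ with at most $c\log N$ factors, and let $T=\sum_k\lfloor\log L_k/\log(2M)\rfloor$. Reading groups of coordinates as digits in base $2M$ gives a homomorphism $\pi:\Z^T\to\Gamma$ that is injective on $\{0,\dots,2M-1\}^T$. Rounding down loses a factor of at most $2M$ for each cyclic factor, so
\begin{equation}\label{eq:T}
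N^{1-\eta/4}\le(2M)^T\le N .
\end{equation}

\medskip\noindent\textbf{Step 1: A small preference in one dimension.}
For $u,s\in\{0,\dots,m-1\}$ and $a\in\{0,\dots,M-1\}$, define the weight
\begin{equation}\label{eq:weight}
w_u(a,s)=e^{-\lambda(2ua+u^2)}\,e^{-\lambda s^2}=e^{-2\lambda u(a+s)}\,e^{-\lambda(s-u)^2}.
\end{equation}
It lies in $[1/2,1]$, because $4\lambda M^2<\log2$. For $0\le g\le M+m-2$, put
\[
f_u(g)=\max_{a+s=g}w_u(a,s).
\]
Call $g$ \emph{regular} if $u\le g\le u+M-1$. For regular $g$ the choice $s=u$ is available. By the second form of \eqref{eq:weight}, it attains the maximum, and every other choice has weight at most $e^{-\lambda}f_u(g)$.

There are $M$ regular values and $m-1$ others. Under the probability distribution proportional to $f_u$, the irregular values therefore have probability at most $(m-1)/(M/2)\le2/q$.

\medskip\noindent\textbf{Step 2: Amplification.}
From now on $u,s\in\{0,\dots,m-1\}^T$ and $a\in\{0,\dots,M-1\}^T$. Extend $w_u$ and $f_u$ by taking products over coordinates. Put $Z_u=\sum_gf_u(g)$ and, for a set $S$ of vectors $s$,
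\[
W_u(S)=\sum_g\max\{w_u(a,s):\ a+s=g,\ s\in S\},
\]
where an empty maximum is zero.

Call $g$ \emph{typical} if at most $3T/q$ of its coordinates are irregular. Under the distribution $f_u/Z_u$ the coordinates are independent. By Hoeffding's inequality, atypical vectors have probability at most $e^{-2T/q^2}\le e^{-\beta T}$.

Let $\cU\subseteq\{0,\dots,m-1\}^T$ be a maximal set with pairwise Hamming distances larger than $7T/q$. A Hamming ball of that radius has at most $2^Tm^{7T/q}$ points. So \eqref{eq:m} and \eqref{eq:T} give
\begin{equation}\label{eq:U}
|\cU|\ge\bigl(\tfrac12m^{1-7/q}\bigr)^T\ge N^{1-3\eta/4}.
\end{equation}
For $u\in\cU$, let $\cB_u$ be the Hamming ball of radius $3T/q$ about $u$. These balls are pairwise disjoint.

Fix $u\in\cU$ and a typical $g$. The maximizing $s$ agrees with $u$ in every regular coordinate, so it lies in $\cB_u$. On the other hand, if $s\in\cB_v$ for some other $v\in\cU$, then $s$ differs from $u$ in more than $4T/q$ coordinates. More than $T/q$ of these are regular. A representation of $g$ that uses this $s$ therefore has weight at most $e^{-\lambda T/q}f_u(g)=e^{-\beta T}f_u(g)$. Summing over typical and atypical $g$, we obtain for large $N$
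\begin{equation}\label{eq:gap}
W_u(\cB_u)\ge\frac{Z_u}2,\qquad
W_u\Bigl(\bigcup_{v\in\cU\setminus\{u\}}\cB_v\Bigr)\le2e^{-\beta T}Z_u .
\end{equation}

\medskip\noindent\textbf{Step 3: Removal of the weights.}
By the first form of \eqref{eq:weight}, for fixed $u$ the weight depends only on the integers $u\cdot a$ and $\|s\|_2^2$. Each takes at most $J=TM^2$ values. Partition the vectors $a$ into level sets $A$ of $u\cdot a$, and the vectors $s$ into level sets $\Sigma$ of $\|s\|_2^2$. The weight has a constant value $w_u(A,\Sigma)$ on $A\times\Sigma$, and
\[
W_u(\cB_u)\le\sum_{A,\Sigma}w_u(A,\Sigma)\,|A+(\cB_u\cap\Sigma)| .
\]
By \eqref{eq:gap}, some pair $(A'_u,\Sigma_u)$ contributes at least $Z_u/(2J^2)$.

The spheres $\Sigma$ do not depend on $u$. Hence one sphere $\Sigma$ equals $\Sigma_u$ for all $u$ in a set $\cU'\subseteq\cU$ of size at least $|\cU|/J$. For $u\in\cU'$, put
\[
S'_u=\cB_u\cap\Sigma,\qquad S'_{-u}=\bigcup_{v\in\cU'\setminus\{u\}}S'_v .
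\]
Every point of $A'_u+S'_{-u}$ contributes at least $w_u(A'_u,\Sigma)$ to the second quantity in \eqref{eq:gap}. Comparing this with the choice of $(A'_u,\Sigma)$ gives
\begin{equation}\label{eq:ratio}
|A'_u+S'_{-u}|\le4J^2e^{-\beta T}\,|A'_u+S'_u| .
\end{equation}

\medskip\noindent\textbf{Step 4: Covering the group.}
All the sets and sumsets above lie in $\{0,\dots,2M-1\}^T$. So $\pi$ preserves their sizes and keeps the $S'_u$ disjoint. Let $X_u=\pi(A'_u+S'_u)$, which is nonempty.

Take $\lfloor(N/|X_u|)\log N\rfloor+1$ independent uniform translates of $X_u$. The expected number of uncovered points of $\Gamma$ is less than one. Hence there is a set $R_u\subseteq\Gamma$ with $R_u+X_u=\Gamma$ and $|R_u|\le2N\log N/|X_u|$. Define
\[
A_u=R_u+\pi(A'_u),\qquad S_u=\pi(S'_u),\qquad u\in\cU'.
\]
Then $A_u+S_u=\Gamma$, and \eqref{eq:ratio} gives
\[
\Bigl|A_u+\bigcup_{v\ne u}S_v\Bigr|\le|R_u|\,|A'_u+S'_{-u}|\le8J^2e^{-\beta T}N\log N .
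\]
By \eqref{eq:T}, $J=O(\log N)$ and $e^{-\beta T}\le N^{-3c}$. For large $N$ the right side is thus at most $N^{1-c}$. Finally, \eqref{eq:U} gives $|\cU'|\ge N^{1-3\eta/4}/J\ge N^{1-\eta}$.
\end{proof}

\section{Consequences for Stationary Dependence}\label{app:stat}

\subsection{Proof of Theorem~\ref{thm:stat}}

The upper bounds are Theorem~\ref{thm:upper} with $\kappa=D$. For the lower bounds we construct, for each fixed $\eta>0$ and all large $D$, a selector of order $\Omega(D^{1-\eta})$. Theorem~\ref{thm:barrier} with $\kappa=D$ then completes the proof.

Write $G=\Z_L\times\Gamma'$, where $\Z_L$ is the largest cyclic factor. There are $o(\log D)$ factors, so $L\to\infty$. Put $w=\lfloor L/2000\rfloor$ and $W=400w$. The group $\Z_w\times\Gamma'$ has order at least $D/4000$, and Theorem~\ref{thm:sumsets} applies to it. We obtain an even number $d=\Omega(D^{1-\eta})$ of pairs $A_i,S_i$ for which each $A_i+\bigcup_{j\ne i}S_j$ has density at most $\zeta=o(1)$.

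Lift these sets to $\Z\times\Gamma'$. Intervals and integer shifts will refer to the first coordinate, and the \emph{volume} of a set is its size divided by $W|\Gamma'|$. Let $\tilde S_i$ be the lift of $S_i$ to $[0,w)$, and let $\tilde A_i$ consist of all lifts of $A_i$ in $[0,W)$. Write $\tilde S_I=\bigcup_{j\in I}\tilde S_j$. Then $\tilde A_i+\tilde S_I$ lies in $[0,W+w)$, and:
\begin{itemize}
\item if $i\in I$, it contains $[w,W)\times\Gamma'$;
\item if $i\notin I$, it has volume at most $2\zeta$.
\end{itemize}
For the first statement, take $g$ with first coordinate in $[w,W)$. Some $s\in\tilde S_i$ makes $g-s$ a lift of a point of $A_i$, and $g-s$ lies in $[0,W)$. The second statement follows by reducing modulo $w$.

Reducing modulo $L$, define vectors on $G$ by
\[
u_j=\one_{\tilde A_j},\qquad v_i=\one_{\tilde S_i+2W},\qquad
u'_j=\frac LW\one_{-\tilde S_j},\qquad v'_i=\frac LW\one_{-(\tilde A_i-2W)} .
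\]
The summands of $y_{j,B}$ have disjoint supports, as do those of $x_{I,i}$. Hence $y_{j,B}=\one_P$ and $x_{I,i}=(L/W)\one_{-Q}$, where
\[
P=\tilde A_j\cup(\tilde S_B+2W),\qquad Q=\tilde S_I\cup(\tilde A_i-2W).
\]
The set $P+Q$ lies in an interval of length $4W+2w\le L$, so reduction modulo $L$ identifies none of its points. By \eqref{eq:sumset}, $\pair{y_{j,B}}{x_{I,i}}$ is the volume of $P+Q$. This set has three disjoint parts.
\begin{enumerate}
\item The part $\tilde A_j+\tilde A_i-2W$ lies in $[-2W,0)$. Its volume $c_{ij}\in[0,2]$ does not depend on $B$ or $I$.
\item The part $(\tilde A_j+\tilde S_I)\cup(\tilde A_i+\tilde S_B)$ lies in $[0,W+w)$. Its volume is within $1/400$ of $1$ if $j\in I$ or $i\in B$, and is at most $4\zeta$ otherwise.
\item The part $\tilde S_B+\tilde S_I+2W$ lies in $[2W,2W+2w)$. Its volume is at most $1/200$.
\end{enumerate}
For large $D$ this proves \eqref{eq:selector}. \qed

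\begin{remark}[Sequences on the integers]\label{rem:line}
For $G=\Z_D$ the construction uses no wrap-around. Translating the same shapes along $\Z$ gives stationary, $D$-dependent moving-maxima sequences. Their tail functions take the same values at the tests, which all lie in one window of length $D$. So the three properties in Lemma~\ref{lem:packing} hold for the laws of that window. The proofs of the bounds on bits and angles use nothing else.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:samples}}

\textbf{Upper bound.}
Lower orthants in $\R^D$ have Vapnik--Chervonenkis dimension $D$. The empirical distribution function $\hat F$ of $\nu$ draws therefore satisfies $\mathbb E\|\hat F-F_\ell\|_\infty=O(\sqrt{D/\nu})$ \citep[Section~8.3]{vershynin2018}. For a suitable $\nu=O(D)$, the error is at most $\chi(\varepsilon)/2$ with probability at least $2/3$. Return any admissible tail function whose distribution function is this close to $\hat F$, and apply \eqref{eq:kolmogorov}.

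\medskip\noindent\textbf{Lower bound.}
Fix $\eta>0$. Apply Theorem~\ref{thm:sumsets} to $G$, keeping an even number $d=\Omega(D^{1-\eta})$ of pairs. For $C$ in the family $\cC$ of \eqref{eq:code}, put
\[
f_C(x)=\|x\|_\infty+\frac2d\sum_{j\in C}\pair{\one_{A_j}}x .
\]
At $x=\one_{-S_C}$, identity \eqref{eq:sumset} gives $f_C(x)=2$. For $C'\ne C$ we have $|C\cap C'|\le3d/8$, so $f_{C'}(x)\le7/4+D^{-c}$. For large $D$ these functions are thus more than $1/10$ apart.

All margins of $f_C$ are equal, and their value is determined by the integer $\sum_{j\in C}|A_j|\in[1,dD]$. Some subfamily $\cC'$ of size at least $e^{d/16}/(dD)$ therefore has a common margin $\sigma$. For $C\in\cC'$ we have $f_C/\sigma\in\cL_G$. Dividing by $\sigma$ only rescales the observations, so we may work with $f_C$.

Let $E_1<E_2<\cdots$ be the points of a unit-rate Poisson process. For each $k$, independently toss a fair coin, draw a uniform shift $g_k\in G$, and draw a uniform label $j_k\in C$. Set $V_k=\one$ on heads and $V_k=\one_{A_{j_k}+g_k}$ on tails. The Poisson void probability shows that $X=\max_k2V_k/E_k$ has distribution function
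\[
\exp\Bigl(-2\,\mathbb E\max_tV_{1,t}/z_t\Bigr)=\exp(-f_C(1/z)).
\]
The term at the first head dominates all later terms. So $X$ involves only the labels before the first head, and their expected number is one.

Draw $C$ uniformly from $\cC'$, and generate $\nu$ observations in this way. The Poisson points, coins and shifts are independent of $C$. Conditionally on them, the observations are a function of a known number of labels in $[d]$, and this number has mean $\nu$. The mutual information between $C$ and the observations is therefore at most $\nu\log d$.

An estimate within $\varepsilon$ identifies $C$. Fano's inequality now gives
\[
\nu\log d\ge\frac23\Bigl(\frac d{16}-\log(dD)\Bigr)-\log2 .
\]
Hence $\nu=\Omega(d/\log d)$. Since $\eta$ was arbitrary, $\nu\ge D^{1-o(1)}$. \qed

\end{document}
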